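\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{How far into the tails is regression assisted inference valid in paired experiments?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regression assisted confidence intervals for the sample average treatment effect in a paired experiment are asymptotically conservative at any fixed level. We ask how quickly the error probability $\alpha=1-\Phi(x)$ may shrink with the number of pairs $n$. We assume a fixed number of covariates and fourth moment conditions on the covariates and the residual within-pair differences, and we assume nothing about the treatment effects. For $1\le x=o(n^{1/2})$ we compute the largest tail probability of the studentized estimator over all treatment effects, up to a factor $\exp\{o(1+x^4/n)\}$. In this range the worst-case one-sided error is $\alpha\{1+o(1)\}$ if and only if $x=o(n^{1/4})$. For $(n\log n)^{1/4}\ll x\ll(n/\log n)^{1/2}$ we also find, with its exact constant, the smallest correction to the critical value that any procedure must make. That result concerns procedures valid under a known bound on the residual fourth moment, evaluated at Gaussian experiments with a constant effect.
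\end{abstract}

\section{Introduction}

In a paired experiment, the average treatment effect is often estimated by the intercept in a regression of the treated-minus-control differences on covariates. \citet{fog18} justified this practice by randomization alone. Under bounded fourth moments, the usual standard error and a normal critical value give asymptotically conservative inference, whether or not the regression model is true. \citet{che27} extend the guarantee for regression on covariate differences to unrestricted treatment effects, under conditions on the leverages and residuals. Both results hold the level fixed. They do not control the ratio of the true to the nominal error probability when the latter is very small, as it is after a correction for many outcomes.

The closest results on that ratio concern self-normalized sums. For independent summands with mean zero and bounded third moments, the normal tail is accurate for critical values $x=o(n^{1/6})$ \citep{jin03}, and skewness prevents a longer range. \citet{wan11} and \citet{gao22} obtain skewness-corrected expansions under fourth moments. The latter allow different summands in the numerator and denominator, as heterogeneous effects require. For the unadjusted statistic and effects with bounded fourth moments, the sufficiency half of our Corollary \ref{cor:1}(a) is close to what their expansion gives. These expansions do not cover regression adjustment or unrestricted effects, and they leave an unspecified error of order $x^4/n$ in the exponent. The quantity we compute is of exactly that order. \citet{efr69} treats symmetric summands, which correspond to a constant effect. In randomized experiments, \citet{san26} and \citet{fre26} build intervals from concentration inequalities, and \citet{che26} study coverage at a fixed level when a few units dominate the variation.

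We prove two results, both for a fixed number of covariates satisfying a fourth moment condition. Theorem \ref{thm:1} evaluates the worst tail probability of Fogarty's statistics over all treatment effects, for residuals of bounded kurtosis and $1\le x=o(n^{1/2})$. It shows that his one-sided guarantee extends to $x=o(n^{1/4})$ and no further. Theorem \ref{thm:2} concerns arbitrary procedures that are valid under a known bound on the residual fourth moment. For $x$ between $n^{1/4}$ and $n^{1/2}$, apart from logarithmic factors at each end, it gives an attained lower bound on the correction that they must make at Gaussian experiments.

\section{A paired experiment and its studentized statistic}

Individual $j$ in pair $i$ has fixed potential outcomes $r_{Tij}$ and $r_{Cij}$, level $\ell_{ij}=(r_{Tij}+r_{Cij})/2$ and effect $\tau_{ij}=r_{Tij}-r_{Cij}$. Let $\cF$ be the table of these quantities and the covariates. Put $\eta_i=\ell_{i1}-\ell_{i2}$ and $\Delta_i=(\tau_{i1}+\tau_{i2})/2$. The estimand is $\bar\tau=n^{-1}\sum_i\Delta_i$. Independent fair signs $v=(v_1,\dots,v_n)^T$ determine the assignment, with $v_i=1$ when the first individual is treated. Writing $V=\diag(v)$, the vector of treated-minus-control differences is
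\[
Y=\Delta+V\eta .
\]

Let $e$ be the vector of ones. Let $D$ be a fixed $n\times K_D$ matrix of within-pair covariate differences, and $M$ a fixed $n\times K_M$ matrix of pair-level covariates with $M^Te=0$. Both have full column rank, with hat matrices $H_D$ and $H_M$. Regress $Y$ on $(e,VD,M)$. Let $\hat\tau$ be the intercept, $S$ its homoskedastic standard error, and
\[
T=(\hat\tau-\bar\tau)/S .
\]
The estimator is $\hat\tau_{R2}$ of \citet{fog18}. It is his $\hat\tau_{R1}$ when $K_M=0$, and the difference in means when also $K_D=0$. If the regression is singular or $S=0$, then $T$ may be defined arbitrarily.

Write $r=(I-H_D)\eta$ for the residual differences. When $r\ne0$, put $u=r/\|r\|$, and let $\kappa_n=n\sum_iu_i^4$ be their kurtosis. Limits are taken along sequences of experiments with $n\to\infty$.

\begin{condition}\label{c:1}\textit{(Covariates).} $K_D$ and $K_M$ are fixed, and $n\sum_i\{(H_D)_{ii}^2+(H_M)_{ii}^2\}$ is bounded.
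\end{condition}
\begin{condition}\label{c:2}\textit{(Residuals).} $r\ne0$ and $\kappa_n$ is bounded.
\end{condition}

Fogarty's two conditions imply these whenever his limiting variance is positive. They give $(H_D)_{ii}=O(\|d_i\|^2/n)$ for the rows $d_i$ of $D$, the same for $M$, and also $\sum_ir_i^4=O(n)$ and $\|r\|^2\asymp n$. Neither of our conditions involves $\Delta$.

\section{The worst-case tail probability}

Define
\[
j(t,s)=\log\cosh\{t(1+s)\}-\frac{t^2+s^2}{2},\qquad \psi(t)=\max_{s\in\mathbb{R}}j(t,s).
\]
The function $\psi$ is even. Lemma \ref{l:1} shows that $0\le\psi(t)\le12t^4$, and that $\psi(t)=5t^4/12+O(t^6)$ near zero.

\begin{theorem}\label{thm:1}
Suppose Conditions \ref{c:1} and \ref{c:2} hold and $1\le x=o(n^{1/2})$. With the levels and covariates held fixed,
\begin{equation}\label{eq:main}
\sup_{\Delta\in\mathbb{R}^n}\pr(T\ge x\mid\cF)=\{1-\Phi(x)\}\exp\Big\{\sum_{i=1}^n\psi(xu_i)+o(1+x^4/n)\Big\}.
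\end{equation}
The same holds for $\pr(T\le-x\mid\cF)$. If also $x\max_i|u_i|\to0$, the sum may be replaced by $5\kappa_nx^4/(12n)$.
\end{theorem}

Let $c_1=\sup_{t\ne0}\psi(t)/t^4$. Its numerical value, which no proof uses, is about $0.45$.

\begin{corollary}\label{cor:1}
Suppose Conditions \ref{c:1} and \ref{c:2} hold, $1\le x=o(n^{1/2})$ and $\alpha=1-\Phi(x)$.

(a) The ratio $\alpha^{-1}\sup_\Delta\pr(T\ge x\mid\cF)$ tends to one if and only if $x=o(n^{1/4})$, that is, $\log(1/\alpha)=o(n^{1/2})$. It tends to infinity if $x/n^{1/4}\to\infty$.

(b) If $\kappa_n\le\kappa$ and $c>c_1$, for constants $\kappa$ and $c$, then $\sup_\Delta\pr(T\ge x+c\kappa x^3/n\mid\cF)\le\alpha\{1+o(1)\}$.
\end{corollary}

Thus for $x=o(n^{1/4})$ the interval $\hat\tau\pm xS$ misses $\bar\tau$ with probability at most $2\alpha\{1+o(1)\}$, whatever the effects. For $n^{1/4}\ll x\ll n^{1/2}$ its worst-case error exceeds $2\alpha$ by an unbounded factor. To indicate the scale, take $n=1000$, $\kappa_n=3$ and $\alpha=5\times10^{-8}$. The leading factor $\exp\{5\kappa_nx^4/(12n)\}$ is then about $2.7$.

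The proof shows that \eqref{eq:main} is attained, up to its stated error, by
\begin{equation}\label{eq:lf}
\Delta^*=-x^{-1}\|r\|\,(I-ee^T/n-H_M)s^*,
\end{equation}
where $s_i^*$ maximizes $j(xu_i,\cdot)$. If $\|r\|^2=O(n)$, these effects have bounded fourth moments and a variance that tends to zero. The failure therefore occurs within Fogarty's moment conditions, at effects that are nearly constant.

An informal calculation explains the constant $5/12$. Take $\|r\|=1$ and $\bar\tau=0$. Given a deviation of size $x$, the sign $v_i$ has mean near $xu_i$, so $\|\Delta+Vu\|^2$ is near $1+\|\Delta\|^2+2x\sum_i\Delta_iu_i^2$. The last term is the skewness that limits the usual theory to $n^{1/6}$. Here it cannot appear without the conservative term $\|\Delta\|^2$. The minimum over $\Delta$ is $1-x^2\kappa_n/n$, which adds $\kappa_nx^4/(2n)$ to the log probability. The light tails of the signs subtract $\kappa_nx^4/(12n)$. The component of the minimizer along $e$ and $M$ is supplied by the fitted regression itself, which is why $M$ does not appear in \eqref{eq:main}.

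\section{A lower bound for every procedure}

Theorem \ref{thm:1} concerns one statistic, and another might need a smaller correction. Fix $B>0$. For given covariates, let $\cC(B)$ be the set of tables with $n^{-1}\sum_ir_i^4\le B$ and arbitrary effects. A lower confidence limit $L$ is any function of the assignment and the observed responses. It may be randomized and may use $B$. Call $L$ \emph{valid} if, for all large $n$,
\[
\pr(L>\bar\tau\mid\cF)\le\alpha=1-\Phi(x)\quad\text{for every }\cF\in\cC(B).
\]

We compare limits through their effective critical values $(\hat\tau-L)/S$ in a \emph{Gaussian reference experiment}. There, every $\tau_{ij}$ equals a constant $\tau$, the sums $\ell_{i1}+\ell_{i2}$ are fixed, and $\eta=D\beta+\sigma\xi$, where $\xi$ is a standard normal vector independent of $v$. The parameters $\tau$, $\beta$ and $\sigma>0$ are fixed. We require $\kappa=B/\sigma^4>3$, so that the table lies in $\cC(B)$ with probability tending to one.

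\begin{theorem}\label{thm:2}
Suppose Condition \ref{c:1} holds, $x^4/(n\log n)\to\infty$ and $x^2(\log n)/n\to0$. Put
\[
c_0=\frac{27}{256(\log2)^3}\approx0.317,\qquad c_*=\frac14+c_0(\kappa-3).
\]
(a) For every valid $L$ and every $c<c_*$, the probability that $(\hat\tau-L)/S\ge x+cx^3/n$ tends to one in the reference experiment.

(b) There is a valid $L^*$, not depending on $(\tau,\beta,\sigma)$, such that in every reference experiment
\[
(\hat\tau-L^*)/S=x+\{c_*+o_p(1)\}x^3/n .
\]
\end{theorem}

The term $1/4$ is the correction already made by Student's distribution. The term $c_0(\kappa-3)$ comes from pairs whose observed difference is ordinary but whose unobserved difference is very low. Any $k$ such pairs all escape notice with probability $2^{-k}$, and the unused part of the fourth moment bound limits how far they can move $\bar\tau$. The device descends from \citet{bah56}. The confounding of an effect with a residual difference in one pair is also used by \citet[Theorem 2]{che27}.

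The two theorems together show how much a change of statistic can achieve. For Gaussian residuals, Theorem \ref{thm:1} says that a nonrandom critical value for $T$ needs a coefficient of at least $5/4$ on $x^3/n$ to protect against all effects. The coefficient for $L^*$ approaches $1/4$ as $\kappa$ decreases to $3$. No valid procedure avoids a coefficient that grows linearly in $\kappa$.

\section{Discussion}

At a fixed level, heterogeneous effects can only make the regression assisted interval conservative in the limit. Theorem \ref{thm:1} shows that this remains true well beyond the range in which skewness ordinarily spoils a $t$-test, and locates the point at which it stops being true.

The results have limits. They are asymptotic and hold the number of covariates fixed. Formula \eqref{eq:main} gives the probability to a factor $1+o(1)$ when $x=O(n^{1/4})$, and only the leading term of the log ratio beyond that. We have not determined the two-sided worst case to a factor $1+o(1)$ at $x\asymp n^{1/4}$. Theorem \ref{thm:2} needs a known $B$, and $L^*$ is built to attain the bound, not for routine use.

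\appendix
\section{Facts and Lemmas}

Functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants $C$, and those implied by $O(\cdot)$, never depend on $\Delta$. Let $Q$ and $G$ have orthonormal columns spanning those of $D$ and $(e,M)$ respectively. By Condition \ref{c:1}, the fourth powers of the row norms of each sum to $O(1/n)$. Hence, for vectors $b$ of the appropriate length,
\begin{equation}\label{eq:four}
\|Qb\|_4\le Cn^{-1/4}\|b\|,\qquad \|Gb\|_4\le Cn^{-1/4}\|b\|.
\end{equation}
In the regression of $Y$ on $(G,VQ)$, let $\hat b$ be the slope on $VQ$ and $\RSS$ the residual sum of squares. Put $U=Q^Tv$, $\Gamma=G^TVQ$ and $\cK(\theta)=\sum_i\log\cosh\theta_i$.

\begin{fact}\label{f:1}
If $f$ is continuously differentiable and both $f(\theta)$ and $\theta f'(\theta)$ are bounded, then $|f\{t(1+s)\}-f(t)|\le C|s|$ for all real $t$ and $s$.
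\end{fact}
For $|s|\le1/2$ the derivative in $s$ is $\theta f'(\theta)/(1+s)$ with $\theta=t(1+s)$, which is bounded. For $|s|>1/2$ the bound on $f$ suffices.

\begin{lemma}\label{l:1}
(a) $j(t,s)\le12t^4-s^2/4$.

(b) Let $s^*$ maximize $j(t,\cdot)$ and put $\theta=t(1+s^*)$. Then $s^*=t\tanh\theta$, $|s^*|\le\min(|t|,2t^2)$ and $|\theta\tanh\theta-t^2|\le Ct^4$.

(c) $\psi\ge0$ everywhere, $\psi(t)\ge t^4/5$ for $|t|\le0.7$, and $\psi(t)=5t^4/12+O(t^6)$ as $t\to0$.
\end{lemma}
\begin{proof}
(a) For $|t|\le1/2$, the bound $\log\cosh\theta\le\theta^2/2$ gives $j\le t^2s-3s^2/8\le2t^4-s^2/4$. Otherwise $j\le|t|+|ts|-s^2/2\le|t|+t^2-s^2/4\le12t^4-s^2/4$.

(b) A maximizer exists by (a), and stationarity gives $s^*=t\tanh\theta$. Hence $|s^*|\le|t|$ and $|s^*|\le t^2(1+|t|)$, which imply the stated bound. The last inequality follows by Taylor expansion for $|t|\le1$, and from $|\theta|\le2t^2$ for $|t|>1$.

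(c) For $|t|\le0.7$, take $s=t^2$ and use $\log\cosh\theta\ge\theta^2/2-\theta^4/12$. This gives
\[
\psi(t)\ge t^4(1+t^2)\{1/2-(1+t^2)^3/12\}\ge t^4/5 .
\]
For $|t|>0.7$, taking $s=|t|$ gives $\psi(t)\ge|t|-\log2>0$. Near zero, (b) gives $s^*=t^2+O(t^4)$, so $\psi(t)=t^2s^*-s^{*2}/2-t^4/12+O(t^6)=5t^4/12+O(t^6)$.
\end{proof}

\begin{lemma}\label{l:2}
Suppose Condition \ref{c:1} holds and $Y=\delta+Vu$, where $G^T\delta=0$ and $u$ is any vector with $Q^Tu=0$ and $n\sum_iu_i^4\le C$. Let $1\le y=o(n^{1/2})$, $\epsilon=(y^2/n)^{1/4}$ and $z=G^TVu$. For large $n$, outside an event of probability $O\{\exp(-y^2)\}$, the regression has full rank and
\begin{gather*}
\|U\|=O(y),\quad \|\Gamma\|+\|z\|=O(\epsilon),\quad \delta^TVu=O(\epsilon\|\delta\|),\quad \|\hat b\|=O\{\epsilon(\|\delta\|+\|z\|)\},\\
n\hat\tau=u^Tv-U^T\hat b,\qquad n^2S^2=\RSS\,[1+O\{(1+\|U\|^2)/n\}],\\
\RSS=\|u\|^2+\rho+O(\|\hat b\|^2),\qquad\text{where }\rho=\|\delta\|^2+2\delta^TVu-\|z\|^2 .
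\end{gather*}
\end{lemma}
\begin{proof}
Let $a$ and $w$ be fixed vectors with $\sum_ia_i^4\le C/n$. The indices with $|a_i|>\epsilon/y$ satisfy $\sum a_i^2\le Cy^2/(n\epsilon^2)=C\epsilon^2$. By the Cauchy--Schwarz inequality they contribute $O(\epsilon\|w\|)$ to $a^TVw$. By Hoeffding's inequality, the other indices contribute at most $2^{1/2}\epsilon\|w\|$ in absolute value, except with probability $2\exp(-y^2)$.

Take $a$ to be $u$ or a column of $Q$, and $w$ to be $\delta$ or a column of $G$. This bounds $\Gamma$, $z$ and $\delta^TVu$, and gives $\|Q^TV\delta\|=O(\epsilon\|\delta\|)$. Hoeffding's inequality also bounds $U$.

After projecting out $G$, the regressors $VQ$ have Gram matrix $\Omega=I-\Gamma^T\Gamma=I+o(1)$. The remaining claims follow from the least squares identities
\begin{gather*}
\hat b=\Omega^{-1}(Q^TV\delta-\Gamma^Tz),\qquad n\hat\tau=e^TY-U^T\hat b,\qquad \RSS=\|u\|^2+\rho-\hat b^T\Omega\hat b,\\
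S^2=\frac{\RSS}{n-K_D-K_M-1}\Big(\frac1n+\frac{U^T\Omega^{-1}U}{n^2}\Big).\qedhere
\end{gather*}
\end{proof}

The next lemma is Cram\'er's change of measure, with allowance for a small quadratic term.

\begin{lemma}\label{l:3}
Let $x\to\infty$, $\lambda\to1$ and $\gamma\to0$, with $\gamma$ of either sign. Suppose $\theta\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:be}
\sum_i\theta_i^2\sech^2(\lambda\theta_i)=x^2\{1+o(1)\},\qquad \sum_i|\theta_i|^3\sech^2(\lambda\theta_i)=o(x^2).
\end{equation}
Let $X=F^T\{v-\tanh(\lambda\theta)\}$, where $F$ has a fixed number of columns and $\|F\|=O(1)$. Then for any real sequence $m$,
\[
\pr(\theta^Tv+\gamma\|X\|^2\ge m)\le\{1+o(1)\}\frac{\exp\{\cK(\lambda\theta)-\lambda m\}}{x(2\pi)^{1/2}},
\]
with asymptotic equality if $m=\theta^T\tanh(\lambda\theta)$.
\end{lemma}
\begin{proof}
Under $\pr^*$ let the signs be independent with means $\tanh(\lambda\theta_i)$, and put $N=\theta^Tv-m$. The probability in question is
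\[
\exp\{\cK(\lambda\theta)-\lambda m\}\,E^*\{\exp(-\lambda N)1(N+\gamma\|X\|^2\ge0)\}.
\]
The first sum in \eqref{eq:be} is the variance of $N$, and twice the second bounds the sum of the absolute third central moments of its terms. By the Berry--Esseen theorem, $N$ is within Kolmogorov distance $o(1/x)$ of the normal law with the same mean and variance. The function $\exp(-\lambda N)1(N\ge0)$ has total variation $2$. Its expectation is therefore at most $\{1+o(1)\}/\{x(2\pi)^{1/2}\}$, with asymptotic equality if $E^*N=0$. This proves the lemma for $\gamma=0$.

The quadratic term changes the indicator only if $|N|\le|\gamma|\|X\|^2$. It thus changes the expectation by at most
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\exp(2|\gamma|k)\,\pr^*(|N|\le|\gamma|k,\ \|X\|^2\ge k-1).
\end{equation}
Each pair contributes a bounded amount to the variance of $N$, so the pairs can be split into two sets that each contribute at least $x^2/3$. Write $X=X_1+X_2$ accordingly. If $\|X\|^2\ge k-1$, then $\|X_l\|^2\ge(k-1)/4$ for $l=1$ or $l=2$. By Hoeffding's inequality this has probability at most $C\exp(-k/C)$. Given the signs in set $l$, the Berry--Esseen theorem for the other set bounds the probability of $|N|\le|\gamma|k$ by $C\{|\gamma|k+o(1)\}/x$, uniformly in $k$. Hence \eqref{eq:sum} is $o(1/x)$.
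\end{proof}

\section{Proof of Theorem 1 and Corollary 1}

The statistic $T$ is unchanged by adding a combination of the columns of $D$ to $\eta$, by adding a combination of the columns of $(e,M)$ to $\Delta$, and by positive rescaling. We may therefore take $Y=\delta+Vu$ with $\|u\|=1$, $G^T\delta=0$ and $\bar\tau=0$. Put
\[
t=xu,\qquad\Lambda=\sum_it_i^4,\qquad J(s)=\sum_ij(t_i,s_i),\qquad\Psi=\max_sJ(s)=\sum_i\psi(t_i).
\]
Then $\Lambda\asymp x^4/n=o(x^2)$ and $0\le\Psi\le12\Lambda$.

We prove the upper bound for an arbitrary sequence $\delta$, and the lower bound for $\delta^*=-(I-GG^T)s^*/x$. By Lemma \ref{l:1}(b), $\|s^*\|^2\le4\Lambda$, so $\|\delta^*\|\to0$. Passing to subsequences, we may assume that $x$ is bounded or tends to infinity, and that $\|\delta\|$ tends to zero or is bounded away from zero.

\paragraph{Two simple cases.} Outside the exceptional event of Lemma \ref{l:2},
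\begin{equation}\label{eq:coarse}
T=\{1+O(\epsilon)\}\frac{u^Tv}{(1+\|\delta\|^2)^{1/2}}+O(y\epsilon).
\end{equation}
If $x$ is bounded, take $y=n^{1/8}$, so that $y\epsilon\to0$. Since $u^Tv$ is asymptotically standard normal, $\pr(T\ge x)\le1-\Phi(x)+o(1)$, with equality if $\|\delta\|\to0$. As $\Psi\to0$, this proves \eqref{eq:main}.

From now on $x\to\infty$ and $y=x$. The exceptional probability $O\{\exp(-x^2)\}$ is negligible, because the right side of \eqref{eq:main} is $\exp\{-x^2/2+o(x^2)\}$. If $\|\delta\|$ is bounded away from zero, \eqref{eq:coarse} and Hoeffding's inequality give $\pr(T\ge x)=o\{1-\Phi(x)\}$. It remains to treat $\|\delta\|\to0$.

\paragraph{Linearization.} Work outside the exceptional event. Lemma \ref{l:2} gives $|\rho|\le(\|\delta\|+C\epsilon)(\|\delta\|+\|z\|)$, so
\[
nS=1+\rho/2+o(1)(\|\delta\|^2+\|z\|^2)+O\{(1+\|U\|^2)/n\}.
\]
Also $x|U^T\hat b|\le C\epsilon(\|U\|^2+\|x\delta\|^2+\|xz\|^2)$. Therefore
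\begin{equation}\label{eq:lin}
xn(\hat\tau-xS)=t^Tv-x^2-x^2\rho/2+o(1)(1+\|U\|^2+\|x\delta\|^2+\|xz\|^2),
\end{equation}
where each $o(1)$ is bounded by a nonrandom null sequence.

Choose $\mu$ to maximize $J(-x\delta+G\mu)$, and put
\[
s=-x\delta+G\mu,\qquad\theta_i=t_i(1+s_i).
\]
Then $\|s\|^2=\|x\delta\|^2+\|\mu\|^2$, and stationarity gives $\mu=G^T\diag(t)\tanh\theta$. When $\delta=\delta^*$ we take $\mu=G^Ts^*$, so that $s=s^*$. Completing the square in $xz$ gives the identity
\begin{equation}\label{eq:sq}
t^Tv-x^2\rho/2=\theta^Tv-\|s\|^2/2+\|xz-\mu\|^2/2 .
\end{equation}

Let $F=(Q,\ n^{1/2}\diag(u)G)$ and $X=F^T(v-\tanh\theta)$. The two conditions and the Cauchy--Schwarz inequality give $\|F\|=O(1)$. By Fact \ref{f:1} and $|\tanh t_i-t_i|\le t_i^2$,
\begin{equation}\label{eq:tanh}
\|\tanh\theta-t\|\le C\|s\|+\Lambda^{1/2}.
\end{equation}
Since $Q^Tt=0$, it follows that $\|U\|\le\|X\|+C\|s\|+\Lambda^{1/2}$. The formula for $\mu$ gives $\|xz-\mu\|\le xn^{-1/2}\|X\|$. Combining these bounds with \eqref{eq:lin} and \eqref{eq:sq}, there is a nonrandom positive sequence $\gamma\to0$ such that
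\begin{equation}\label{eq:key}
xn(\hat\tau-xS)=\theta^Tv-x^2-\|s\|^2/2+R,\qquad|R|\le\gamma(1+\Lambda+\|s\|^2+\|X\|^2).
\end{equation}

We next verify \eqref{eq:be}, uniformly for $\lambda\in[1/2,3/2]$. By \eqref{eq:tanh},
\[
\|\mu\|\le Cxn^{-1/2}\|\tanh\theta\|\le o(1)(x+\|\mu\|),
\]
so $\|\mu\|=o(x)$ and $\|s\|=o(x)$. Apply Fact \ref{f:1} to $f_1(a)=a\sech(\lambda a)$ and $f_2(a)=|a|^{3/2}\sech(\lambda a)$. Since $|f_1(a)-a|\le Ca^2$ and $\sum_i|t_i|^3\le x\Lambda^{1/2}$,
\[
\|f_1(\theta)-t\|\le C(\|s\|+\Lambda^{1/2})=o(x),\qquad\|f_2(\theta)\|\le C\|s\|+(x\Lambda^{1/2})^{1/2}=o(x).
\]
These give \eqref{eq:be}.

\paragraph{Upper bound.} Apply Lemma \ref{l:3} to \eqref{eq:key}, with $\lambda=1$ and $m=x^2+\|s\|^2/2-\gamma(1+\Lambda+\|s\|^2)$. Since $\cK(\theta)-\|s\|^2/2=J(s)+x^2/2$,
\[
\pr(T\ge x)\le\{1-\Phi(x)\}\exp\{J(s)+\gamma\|s\|^2+o(1+\Lambda)\}+O\{\exp(-x^2)\}.
\]
By Lemma \ref{l:1}(a),
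\[
J(s)+\gamma\|s\|^2=(1-4\gamma)J(s)+4\gamma\{J(s)+\|s\|^2/4\}\le\Psi+48\gamma\Lambda .
\]
This proves the upper bound in \eqref{eq:main}.

\paragraph{Lower bound.} Take $\delta=\delta^*$, so that $s=s^*$, and let $m=x^2+\|s\|^2/2+7\gamma(1+\Lambda)$. By Lemma \ref{l:1}(b), $\theta^T\tanh\theta-m=O(1+\Lambda)$ and $\|\theta\|\le x+\Lambda^{1/2}$. By \eqref{eq:be}, the derivative of $\lambda\mapsto\theta^T\tanh(\lambda\theta)$ is at least $x^2/2$ on $[1/2,3/2]$. Hence $\theta^T\tanh(\lambda\theta)=m$ for some $\lambda=1+O\{(1+\Lambda)/x^2\}$.

Put $X'=F^T\{v-\tanh(\lambda\theta)\}$. For large $n$, $\|X-X'\|^2\le C(\lambda-1)^2\|\theta\|^2\le1+\Lambda$, and so $|R|\le7\gamma(1+\Lambda)+2\gamma\|X'\|^2$. Outside the exceptional event, $\theta^Tv-2\gamma\|X'\|^2\ge m$ therefore implies $T\ge x$. By Lemma \ref{l:3}, the former event has probability $\{1+o(1)\}\exp\{\cK(\lambda\theta)-\lambda m\}/\{x(2\pi)^{1/2}\}$. By convexity of $\cK$,
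\[
\cK(\lambda\theta)-\lambda m\ge\cK(\theta)-m+(\lambda-1)(\theta^T\tanh\theta-m)=\Psi-x^2/2+o(1+\Lambda).
\]
This proves \eqref{eq:main}.

Negating $\eta$ and $\Delta$ negates $T$, which gives the lower tail. The last statement of the theorem follows from Lemma \ref{l:1}(c). Finally, $\|s^*\|_4\le\Lambda^{1/4}$ and \eqref{eq:four} give $\|\delta^*\|_4=O(n^{-1/4})$. Together with $\|\delta^*\|\to0$, this proves the remark after \eqref{eq:lf}. \qed

\paragraph{Proof of Corollary \ref{cor:1}.} The indices with $|t_i|>0.7$ contribute $O(\Lambda)=o(x^2)$ to $\sum_it_i^2=x^2$. Lemma \ref{l:1}(c) and the Cauchy--Schwarz inequality on the other indices give
\[
\{1/5-o(1)\}x^4/n\le\Psi\le c_1\kappa_nx^4/n .
\]
Part (a) follows. For (b), apply Theorem \ref{thm:1} at $x'=x+c\kappa x^3/n=x\{1+o(1)\}$, and use $1-\Phi(x')\le\alpha\exp\{-x(x'-x)\}$. \qed

\section{Proof of Theorem 2}

Note that $c_0=\max_{t>0}(t-\log2)/t^4$, attained at $t_0=(4/3)\log2$.

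In the reference experiment write $D\beta=Qb_0$ and $W=Y-VD\beta$. The $W_i$ are independent $N(\tau,\sigma^2)$ variables, independent of $v$. Let $\bar W$ be their mean, $\hat\sigma^2=n^{-1}\sum_i(W_i-\bar W)^2$, and $\mu(y)=\bar W-y\hat\sigma n^{-1/2}$. Given $v$, the regression is a correctly specified Gaussian linear model. Since $U=O_p(1)$ and $\Gamma=o_p(1)$, we have $\hat b-b_0=O_p(1)$, $\hat\tau=\bar W+O_p(1/n)$ and $nS^2=\hat\sigma^2+O_p(1/n)$. Hence, for $y=O(x)$,
\begin{equation}\label{eq:ref}
\{\hat\tau-\mu(y)\}/S=y+O_p(n^{-1/2})=y+o_p(x^3/n).
\end{equation}

\subsection{The lower bound}

Fix $0<q<(\kappa-3)/t_0^4$ and $a<1/4-q\log2$. Put $k=\lfloor qx^4/n\rfloor$, $A=t_0\sigma n^{1/2}/x$ and $y=x+ax^3/n$. For real $\mu$, build from the data the table $\cF(\mu)$ with
\[
\Delta_i=\mu-A1(i\le k),\qquad\eta_i=(D\beta)_i+v_i(W_i-\mu)+Av_i1(i\le k).
\]
Give both individuals in a pair the same effect, and keep $\ell_{i1}+\ell_{i2}$ as in the reference experiment. Under the realized assignment this table reproduces all the observed responses. Its average effect is $\mu-kA/n$. Let $E_\mu$ be the event that $\cF(\mu)\in\cC(B)$ and $L>\mu-kA/n$.

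Let $P_{\mu,\omega}$ be the law under which the $W_i$ are independent $N(\mu,\omega^2)$ variables, independent of $v$. Under this law $\zeta=V(W-\mu e)$ is independent of $v$. A value of $\zeta$ and a pattern for $(v_1,\dots,v_k)$ determine one table. When that pattern occurs, the data are those generated by that table. By validity, given $\zeta$, the probability that the pattern and $E_\mu$ both occur is at most $\alpha$. Summing over patterns,
\begin{equation}\label{eq:hide}
P_{\mu,\omega}(E_\mu)\le2^k\alpha .
\end{equation}

Return to the reference law $P_{\tau,\sigma}$. Round $\mu(y)$ and $\hat\sigma(1+y^2/n)^{1/2}$ down to multiples $\hat\mu$ and $\hat\omega$ of $1/n$. In $\cF(\hat\mu)$, the vector $w=\eta-D\beta$ has coordinates $\sigma\xi_i+(\tau-\hat\mu)v_i+Av_i1(i\le k)$. We have $k=o(n)$, $\tau-\hat\mu=O_p(xn^{-1/2})$ and $Ak^{1/2}=O(x)$. Therefore
\[
n^{-1}\|w\|_4^4=\sigma^4(3+qt_0^4)+o_p(1),\qquad\|Q^Tw\|=O_p(x).
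\]
By \eqref{eq:four}, $\|H_Dw\|_4=o_p(n^{1/4})$. The choice of $q$ then gives $\cF(\hat\mu)\in\cC(B)$ with probability tending to one.

Restrict to the event $|\bar W-\tau|\le1$, $\sigma/2\le\hat\sigma\le2\sigma$, whose probability also tends to one. There $(\hat\mu,\hat\omega)$ takes $O(n^2)$ values. The likelihood at $(\tau,\sigma)$ is at most its maximum, attained at $(\bar W,\hat\sigma)$. That maximum is $(1+y^2/n)^{n/2}$ times the likelihood at the unrounded point, and rounding changes the log likelihood by $O(1)$. Changing measure separately for each value of $(\hat\mu,\hat\omega)$ and using \eqref{eq:hide},
\[
P_{\tau,\sigma}\{L>\mu(y)-kA/n\}\le o(1)+Cn^2\,2^k\alpha\,(1+y^2/n)^{n/2}.
\]
Since $\alpha\le\exp(-x^2/2)$ and $\log n=o(x^4/n)$, the logarithm of the last term is at most $\{a+q\log2-1/4+o(1)\}x^4/n$. This tends to $-\infty$. By \eqref{eq:ref}, with probability tending to one,
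\[
(\hat\tau-L)/S\ge x+\{a+qt_0+o_p(1)\}x^3/n .
\]
The supremum of $a+qt_0$ over the permitted $a$ and $q$ is $1/4+(\kappa-3)(t_0-\log2)/t_0^4=c_*$. This proves (a).

\subsection{A limit that attains the bound}

We modify the product of linear factors used in empirical likelihood \citep{owe88} and in betting intervals \citep{wau24}. Choose $p\in(0,1/2]$ tending to zero so slowly that $x\{(\log n)/n\}^{1/2}=o(p^2)$. Define
\[
\phi(z)=\max(1+z,0)\exp\{c_0(1-p)^3\min(z^4,p^8)\}.
\]
This function is nondecreasing, as its logarithm is continuous with positive one-sided derivatives on $(-1,\infty)$. We claim that for all real $s$ and $t$,
\begin{equation}\label{eq:phi}
\{\phi(s+t)+\phi(s-t)\}/2\le\exp(s+c_0t^4).
\end{equation}
Take $t\ge0$. By convexity,
\[
\min\{(s\pm t)^4,p^8\}\le\{t+\min(|s|,p^2)\}^4\le\frac{t^4}{(1-p)^3}+\frac{\min(s^4,p^8)}{p^3}\le\frac{t^4}{(1-p)^3}+p\min(s^2,1).
\]
If $s-t\ge-1$, the left side of \eqref{eq:phi} is thus at most $(1+s)\exp\{c_0t^4+\min(s^2,1)/4\}$. The claim follows from $1+s\le\exp\{s-\min(s^2,1)/4\}$. The case $t=0$ shows that $\phi(z)\le\exp(z)$. If $s-t<-1$, the left side is $\phi(s+t)/2\le\exp(s+t-\log2)\le\exp(s+c_0t^4)$. This proves \eqref{eq:phi}.

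Let $\epsilon=(x^2/n)^{1/4}$ and $B_n=B+\epsilon^{1/2}$, and define
\[
\mathcal{E}(\lambda,b,\mu)=\exp(-c_0B_nn\lambda^4)\prod_{i=1}^n\phi[\lambda\{Y_i-\mu-v_i(Qb)_i\}].
\]
Round $\hat b$ to a nearest integer vector $\tilde b$. If the regression is singular or $\RSS>nB^{1/2}$, set $L^*=-\infty$. Otherwise set
\[
L^*=\sup\Big\{\mu:\max_{\lambda\in\{1/n,2/n,\dots,1\}}\mathcal{E}(\lambda,\tilde b,\mu)\ge n^{K_D+2}/\alpha\Big\}.
\]

\paragraph{Validity.} Let $\cF\in\cC(B)$. Apply Lemma \ref{l:2} with $y=x$, $u=n^{-1/2}r$ and $\delta=n^{-1/2}(I-GG^T)\Delta$. Its exceptional event has probability $o(\alpha)$. Outside that event, $\RSS\le nB^{1/2}$ forces $\|\delta\|=O(1)$. On the original scale this gives $\|\tilde b-Q^T\eta\|\le C\epsilon n^{1/2}$.

This ball contains $O(n^{K_D/2})$ integer vectors $b$. By \eqref{eq:four}, each satisfies $\|\eta-Qb\|_4^4\le n\{B+O(\epsilon)\}\le nB_n$ for large $n$. Apply \eqref{eq:phi} with $s=\lambda(\Delta_i-\bar\tau)$ and $t=\lambda(\eta-Qb)_i$. Since the pairs are independent and the values of $s$ sum to zero, $\mathcal{E}(\lambda,b,\bar\tau)$ has expectation at most one.

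By monotonicity of $\phi$, $L^*>\bar\tau$ implies $\mathcal{E}(\lambda,\tilde b,\bar\tau)\ge n^{K_D+2}/\alpha$ for some $\lambda$ in the grid. Markov's inequality and a union bound over $(\lambda,b)$ give $\pr(L^*>\bar\tau\mid\cF)=o(\alpha)$, uniformly over $\cC(B)$. So $L^*$ is valid.

\paragraph{The effective critical value.} In the reference experiment, $\RSS\le nB^{1/2}$ with probability tending to one. Fix $a>c_*$, and put $y=x+ax^3/n$, $\vartheta=yn^{-1/2}$ and $\lambda=\vartheta/\hat\sigma$. The arguments of $\phi$ in $\mathcal{E}\{\lambda,b_0,\mu(y)\}$ are $z_i=\vartheta\{(W_i-\bar W)/\hat\sigma+\vartheta\}$, and $\max_i|z_i|=o_p(p^2)$. The sample skewness of $W$ is $O_p(n^{-1/2})=o_p(\vartheta)$, and its sample kurtosis tends to $3$. Hence
\[
\sum_iz_i=n\vartheta^2,\qquad\sum_iz_i^2=n(\vartheta^2+\vartheta^4),
\]
and both $\sum_iz_i^3$ and $\sum_iz_i^4$ equal $\{3+o_p(1)\}n\vartheta^4$. Uniformly for $|z|\le p^2$, we have $\log\phi(z)=z-z^2/2+z^3/3+\{c_0-1/4+o(1)\}z^4$. Therefore
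\begin{align*}
\log\mathcal{E}\{\lambda,b_0,\mu(y)\}&=y^2/2+\{3c_0-1/4-c_0\kappa+o_p(1)\}x^4/n\\
&=x^2/2+\{a-c_*+o_p(1)\}x^4/n .
\end{align*}

Since $(\log\phi)'(z)=1+O(|z|)$, replacing $b_0$ by $\tilde b=b_0+O_p(1)$ changes this quantity by $O_p\{\lambda(\|U\|+\|z\|+\lambda)\}=O_p(x^2n^{-1/2})$. Rounding $\lambda$ to the grid changes it by $O_p(1)$. Both changes are $o_p(x^4/n)$. The logarithm of the threshold is $x^2/2+O(\log n)$, so $L^*\ge\mu(y)$ with probability tending to one. As $a>c_*$ was arbitrary, \eqref{eq:ref} and part (a) prove (b). \qed

\end{document}
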